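\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\Ent}{\mathsf H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal almost covering by random words]{Optimal almost covering by words in random elements of a compact simple Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a compact connected simple Lie group of dimension $n$, and fix $k\ge2$. We prove the following for Haar almost every $(g_1,\dots,g_k)\in G^k$, every $\eta>0$ and all sufficiently small $r$. The words of length at most $(1+\eta)\,n\log(1/r)/\log(2k-1)$ in the $g_i^{\pm1}$ come within $r$ of every point outside a set of measure $r^c$, where $c=c(G,k,\eta)>0$. The leading constant is that of the counting bound, so it cannot be lowered. Words of twice this length form a $2r$-net. These are the exponents known for arithmetic golden gates. We neither assume nor prove a spectral gap.
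\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be a compact connected Lie group of dimension $n$ whose Lie algebra $\fg$ is simple. We give it a bi-invariant Riemannian metric $d$ and the Haar probability measure. Fix $k\ge2$, draw $g_1,\dots,g_k$ independently from that measure, and write $W_\ell$ for the set of products of at most $\ell$ of the $g_i^{\pm1}$. Logarithms are to base $2$. Put
$$h=\log(2k-1),\qquad \ell(r)=\frac nh\log\frac1r .$$
Up to a bounded factor, $\ell(r)$ is the length at which there are as many reduced words as disjoint $r$-balls in $G$.

We show that this length is, almost surely, asymptotically sufficient. Let $\eta>0$, let $r$ be small in terms of $\eta$ and the generators, and let $\ell\ge(1+\eta)\ell(r)$. Theorem~\ref{thm:equi} produces a probability measure on $W_\ell$ whose heat kernel smoothing at scale $r$ is within $r^c$ of the constant function in $L^2(G)$. Theorem~\ref{thm:cover} deduces that the $r$-neighbourhood of $W_\ell$ has measure at least $1-r^c$, and that $W_{2\ell}$ is a $2r$-net. Section~\ref{sec:lower} shows that at length $(1-\eta)\ell(r)$ this neighbourhood has measure tending to $0$, whatever the generators.

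Narayanan \cite{N} obtained a $2r$-net, without assuming simplicity, from order $n\log(1/r)$ random generators and words of length about $n\log(1/r)$. For simple groups our theorem needs only two generators, which serve at all small scales, and for $k\ge3$ its nets also use shorter words. There are three limitations. The measure in Theorem~\ref{thm:equi} depends on the generators and is not the uniform measure on words. We give no bound on how small $r$ must be. For nets, a factor $2$ remains between our upper and lower bounds.

Our strategy is to move the generators along a curve, so that words become analytic functions of a parameter $z$. Sections~\ref{sec:curve} and~\ref{sec:germs} construct random words of nearly maximal entropy that are recognizable, at low precision, on a very short interval of parameters. On such an interval they are essentially polynomials of small degree. Section~\ref{sec:poly} shows that if the value of a random polynomial at a random point loses much of its information, then at each scale this value is spread along a line. Section~\ref{sec:count} applies this to overlapping subwords and uses Ramsey's theorem to find $n$ independent lines. This gives $r^{-n+o(1)}$ separated elements of $W_{\ell(r)}$, and the flattening method of Bourgain and Gamburd finishes the proof.

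For arbitrary dense generators, nets of polylogarithmic word length come from the Solovay--Kitaev theorem; see Dolgopyat \cite{D} and Varj\'u \cite{V} for spectral estimates. Kuperberg \cite{K} obtains length $O(\log^\alpha(1/r))$ for every $\alpha>1.4405$, and Yehuda \cite{Y} lowers this exponent for $SU_2$. A spectral gap gives logarithmic length \cite{HRC}, with a constant depending on the gap. A gap is known for dense generators with algebraic entries \cite{BG1,BG2,BS}. For random generators its existence is a question of Lubotzky, Phillips and Sarnak \cite{LPS}, for which Pikhurko and Sakamoto \cite{PiS} proved a zero-one law in the case of pairs in $SU_2$. Closest to our results are the golden gates of \cite{LPS,S,PS,EP,DEP}. These special arithmetic generators of certain unitary groups almost cover at the counting bound and cover at twice that length. The proofs use automorphic forms and give finer error terms than ours. To our knowledge, the optimal constant was not known for any fixed number of random generators.

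Several of our tools are borrowed. Small values of words at generic parameters were studied by Kaloshin and Rodnianski \cite{KR}. The correction scheme in Lemma~\ref{lem:net} is Kuperberg's \cite{K}, and Lemma~\ref{lem:symbol} uses Elkasapy's commutators \cite{E}, as he does. Lemma~\ref{lem:join} uses universal hashing \cite{CW}. Section~\ref{sec:poly} is a relative of the restricted projection theorems \cite{KOV,GGW}, adapted to vector values and growing degree. Its tubes resemble Hochman's saturated subspaces \cite{H}, and Lemma~\ref{lem:tubes} is an entropy form of the multilinear Kakeya inequality \cite{BCT}. Ramsey arguments for overlapping windows appear in \cite{AF}.

\section{Analysis along a curve of generators}\label{sec:curve}

Until the end of Section~\ref{sec:count} we replace $G$ by its adjoint group. Thus $G$ and $\fg$ consist of real $n\times n$ matrices, with operator norm $|\cdot|$. A \emph{word} is an element of the free group of rank $k$. There are at most $2\cdot2^{h\ell}$ words of length at most $\ell$.

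We use two standard facts. The first is Remez's inequality: a polynomial $P$ of degree at most $N$ satisfies $|P|\ge(\eps/4)^N\sup_I|P|$ outside a fraction $\eps$ of any interval $I$. The second is that if $Y\in\fg$ is a unit vector, then every vector of norm $O(1)$ is a sum of $O(1)$ conjugates of $Y$. Indeed, the Weyl conjugates of $Y$ sum to zero, so differences of conjugates are available. Sums of $n$ such differences cover a neighbourhood of $0$ by the implicit function theorem, uniformly in $Y$ by compactness.

Fix $g_1^*,\dots,g_k^*\in G$ that generate a free group of rank $k$ and have algebraic entries in some basis. Such elements exist in any root subgroup, which is a quotient of $SU_2$. For $\Xi\in\fg^k$ put $g_i(z)=g_i^*\exp(z\Xi_i)$. By Fubini's theorem, a Borel property holds for almost every tuple if, for almost every $\Xi$, it holds at almost every $z\in[0,1]$. We therefore fix $\Xi$. We may assume that $\tr g_1(z)$ is not constant and that the $g_i(z)$ generate a dense subgroup for almost every $z$.

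A word $u$ of length at most $m$ is now an entire function with $|u(z)|\le2^{Cm|\operatorname{Im}z|}$. If $u\ne1$, Liouville's inequality gives $|u(0)-1|\ge2^{-Cm}$.

\begin{lemma}\label{lem:remez}
Let $u\neq1$ have length at most $m$, let $I\subset[0,1]$ be an interval, and let $\eps\le1/2$. Then $|u-1|\ge\eps^{Cm}\sup_I|u-1|$ outside a fraction $\eps$ of $I$.
\end{lemma}
\begin{proof}
The entire function $\tr\big((u-1)(u-1)^{\mathsf T}\big)$ is at most $2^{O(m)}$ on $|z|\le8$ and at least $2^{-O(m)}$ at $0$. By Jensen's formula it has $O(m)$ zeros in $|z|<4$. Divide by their Blaschke product and apply Harnack's inequality. This shows that on $[0,1]$ its modulus is within a factor $2^{O(m)}$ of that of a polynomial of degree $O(m)$. Now apply Remez's inequality.
\end{proof}

Let $D(s)$ be the least $\ell$ for which $W_\ell$ is a $2^{-s}$-net.

\begin{lemma}\label{lem:net}
For almost every $z$, the generators $g_i(z)$ satisfy $D(s)\le s^{1+o(1)}$. Moreover, there is $c(z)>0$ such that for every $s$ some word $u$ of length at most $2D(s)+1$ has $|u(z)-1|\le2^{1-s}$ and $|u'(z)|\ge c(z)$.
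\end{lemma}
\begin{proof}
Let $m$ be large and $c=h/(2n)$. By pigeonholing and continuity, each $z$ lies in a dyadic subinterval of $[0,1]$ on which some word $u\ne1$ of length at most $2m$ satisfies $|u-1|\le2^{-cm}$. Take the maximal such intervals, with one word for each. That word violates the bound somewhere on the parent interval. Apply Lemma~\ref{lem:remez} to the parent with $\eps=m^{-2}$; if there is no parent, apply it to $[0,1]$ and use the bound at $0$. By Borel--Cantelli, for almost every $z$ and all large $m$ there is a word $u_1$ of length at most $2m$ with
$$|u_1(z)-1|=2^{-\lambda},\qquad cm\le\lambda\le Cm\log m .$$

Fix a small $\eps>0$ and take $m=\lfloor s^{1-2\eps}\rfloor$. Let $u_q$ be the commutator of $u_{\lfloor q/2\rfloor}$ with a conjugate of $u_{\lceil q/2\rceil}$. By density, the conjugators can be chosen from a fixed finite set so that $|u_q(z)-1|=2^{-q\lambda+O(q)}$. For $q\le2s/\lambda$ the length of $u_q$ is $O(q^2m)=O(s^{1+2\eps})$.

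If $q\ge2$ and $|x-1|\le|u_q(z)-1|$, the logarithm of $x$ is a sum of $O(1)$ conjugates of the logarithm of $u_q(z)$. Replacing the conjugators by points of a $2^{-3\lambda}$-net gives a word within $|u_{q+1}(z)-1|$ of $x$. Making these corrections for $q=2,3,\dots$ yields
$$D(s)\le C\frac s\lambda\big(s^{1+2\eps}+D(3\lambda)\big).$$
Since $cm\le\lambda\le s^{1-\eps}$, induction gives $D(s)=O(s^{1+5\eps})$.

For the second assertion, choose measurably for each $x\in G$ a word $w_x$ of length at most $D(s)$ with $|w_x(z)-x|\le2^{-s}$. The map $\beta(w)=w'(z)w(z)^{-1}$ satisfies $\beta(vw)=\beta(v)+\Ad v(z)\,\beta(w)$. Suppose that all the words $w_{g_1(z)x}^{-1}g_1w_x$ have derivative at most $\delta$ at $z$. Then
$$\beta(w_{g_1(z)x})=\beta(g_1)+\Ad g_1(z)\,\beta(w_x)+O(\delta).$$
Averaging over $x$ gives $\beta(g_1)=Y-\Ad g_1(z)\,Y+O(\delta)$ for some $Y\in\fg$. Hence $(\tr g_1)'(z)=O(\delta)$. This bounds $\delta$ from below at all but finitely many $z$.
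\end{proof}

From now on $L$ is a large power of two, and $x\lesssim y$ means $x\le L^{O(1)}y$. For an analytic matrix function $F$ put
$$\alpha_i(F)=\frac{F^{(i)}(z)}{i!\,L^{2i}},\qquad \|F\|_{z,t}=\sum_{i\ge0}|\alpha_i(F)|2^{-it},\qquad \rho_t=2^{-t}L^{-2}.$$
So $\|F\|_{z,t}$ is the sum of the norms of the coefficients of the power series $F(z+\rho_t\zeta)$ in $\zeta$. It is submultiplicative, and log-convex in $t$. A word $w$ of length $O(L)$ has $\|w\|_{z,0}\le2$ and $\|w-w(z)\|_{z,t}\le2^{-t}$.

Fix $e_1,e_2,e_3\in\fg$, nonzero, with $[e_1,e_2]=e_3$ and cyclically. Fix conjugates $Y_1,\dots,Y_n$ of $e_3$ that span $\fg$.

\begin{lemma}\label{lem:symbol}
Fix $z$ as in Lemma~\ref{lem:net} and $c>0$. Let $L$ be large and $L^c\le t\le L^{0.999}$. There is $\lambda=t+O(\log L)$ in $20\Z$ with the following property. Let $1\le m<q\le t$ and $i\le n$, and let $p$ be a polynomial of degree at most $m$ with coefficients in $[0,1]$. Then some word $v$ of length at most $(q^{3/2}+m^{5/2})t^{1+o(1)}$ satisfies
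$$\big\|2^{q\lambda}(v-1)-p(\zeta)Y_i\big\|_{z,t}\lesssim2^{-t/3}.$$
\end{lemma}
\begin{proof}
Say that $v$ has \emph{order} $q$ and \emph{symbol} $P$ if $\|2^{q\lambda}(v-1)-P\|_{z,t}\lesssim2^{-t/3}$. Multiplying words of equal order adds their symbols. By Lemma~\ref{lem:net}, we can conjugate a symbol by any element of $G$ at a cost of $t^{1+o(1)}$ letters. The identity
$$xyx^{-1}y^{-1}=1+[x-1,y-1]x^{-1}y^{-1}$$
shows that a commutator adds orders and brackets symbols. Commutators will be nested to depth $O(\log q)$, so errors grow by at most a power of $L$.

Take the word $u$ of Lemma~\ref{lem:net} with $s=3t$, and choose $\lambda$ with $2^{-\lambda}\asymp\rho_t|u'(z)|$. Then $u$ has order $1$ and symbol $\zeta Y$ with $Y\in\fg$ and $|Y|\asymp1$. Products of its conjugates give the symbols $\zeta e_i$ in order $1$. Next take words whose values at $z$ approximate $\exp(2^{-\lambda/2}e_1)$ and $\exp(2^{-\lambda/2}e_2)$ within $2^{-t}$. Their commutator has order $1$ and symbol $e_3$, and likewise we get $e_1$ and $e_2$. All these words have length at most $\ell_0=t^{1+o(1)}$.

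Let $x_0,x_1$ have order $1$ and symbols $e_1,e_2$. Put $y_0=x_0^{-1}x_1$, and recursively $x_{i+1}=x_iy_i$ and $y_{i+1}=x_i^{-1}y_i^{-1}$. Then $x_i$ has length $O(2^i\ell_0)$, while
$$x_{i+2}=x_{i+1}x_i^{-1}x_{i+1}^{-1}x_i .$$
So the orders of the $x_i$ are the Fibonacci numbers, and their symbols cycle through $e_1,e_2,e_3$.

Write a general $q$ as a sum of nonconsecutive Fibonacci numbers. Take nested commutators of the corresponding words, with the largest outermost, permuting the $e_i$ cyclically so that no bracket vanishes. Each step inwards doubles the number of occurrences of a word and divides its length bound by at least $4$. The golden ratio exceeds $2^{2/3}$, so we get each $e_i$ in order $q$ with length $O(q^{3/2}\ell_0)$. Starting from $\zeta e_1,\zeta e_2$ we get $\zeta^qe_i$ in the same way.

One more commutator gives $\zeta^je_1$ in order $m$ for each $0\le j\le m$. A product of $O(m)$ conjugates of these gives $p(\zeta)e_1$ in order $m$. Finally, take the commutator with a word of order $q-m$ and symbol $e_2$, and conjugate.
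\end{proof}

\section{Entropy of words on short intervals}\label{sec:germs}

Random words in this section have length $O(L)$. We assume $t\ge\log^5L$. \emph{Levels} $s$ are at most $L^3$ and are rounded down to integers. Let $\omega=(\omega_i)$ be matrices with independent entries uniform in $[0,1]$, independent of everything else. The \emph{digits} of a word $w$, and their Shannon entropy for a random word $A$, are
$$[w]_{z,t,s}=\big(\lfloor2^{s-it}(\alpha_i(w)+\omega_i)\rfloor\big)_{0\le i\le s/t},\qquad \Ent_z(A;t,s)=\Ent([A]_{z,t,s}\mid\omega).$$
The digits at one level determine those at all lower levels. Words with equal digits satisfy $\|w-\tilde w\|_{z,t}\lesssim2^{-s}$. Conversely, for each $w$ and all $\omega$ outside an \emph{exceptional} set of probability $\lesssim2^{-\log^2L}$, every $\tilde w$ within $2^{-s-\log^2L}$ of $w$ has the same digits as $w$. In particular:
\begin{equation}\label{eq:round}
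\text{if $(Y,\omega)$ determines $A$ within $2^{-s-\log^2L}$, then }\Ent([A]_{z,t,s}\mid Y,\omega)=O(1).
\end{equation}

The first lemma says that multiplying $t$ by $K$ multiplies the level needed to recognize a word by less than $K$.

\begin{lemma}\label{lem:decay}
Let $K$ be a sufficiently large power of two, $N\ge2K^{1/7}$ and $KNt\le L^3$. Let $I$ be an interval of length $\rho_t$ containing $z_0$. Then
$$\frac1{|I|}\int_I\Ent_z(A;Kt,K^{6/7}Nt)\,dz\ge(1-K^{-1/50})\Ent_{z_0}(A;t,Nt)-O(\log K).$$
\end{lemma}
\begin{proof}
Let $u$ be a difference of two words and let $s\ge t$. If $|z-z'|\le\rho_t$ and $\|u\|_{z',2t}\lesssim2^{-2s}$, log-convexity gives
\begin{equation}\label{eq:one}
\|u\|_{z,t}\le\|u\|_{z',t-1}\lesssim2^{-s+O(s/t)} .
\end{equation}
Suppose now that $z'=z+\rho_t$ and that $\|u\|_{z,2t}\lesssim2^{-2s}$ as well. Consider the unit disc with the discs of radius $2^{-2t}$ about $0$ and $2^{-t}$ removed. There the function
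$$\log|u(z+xL^{-2})|-\frac{2s}{3t}\log|x(x-2^{-t})|$$
is subharmonic, and it is at most $O(s/t+\log L)$ on the boundary. The maximum principle and Cauchy's estimates on $|x|=2^{1-t}$ give
$$\|u\|_{z,t}\lesssim2^{-4s/3+O(s/t)} .$$

Put $\kappa=1-1/\log^2L$. In the sense of \eqref{eq:round}, each of $[A]_{z,2t,2s}$ and $[A]_{z',2t,2s}$ determines $[A]_{z,t,\kappa s}$, and together they determine $[A]_{z,t,4\kappa s/3}$. By submodularity,
$$\Ent_z(A;2t,2s)+\Ent_{z'}(A;2t,2s)\ge\Ent_z(A;t,\kappa s)+\Ent_z(A;t,\tfrac43\kappa s)-O(1).$$
Let $e(t',N')$ be the mean of $\Ent_z(A;t',N't')$ over $I$. For $t'\ge2t$, translating $I$ by $\rho_{t'}$ changes such a mean by $o(1)$. Hence, for $N'\ge1$,
$$e(2t',N')\ge\tfrac12e(t',\kappa N')+\tfrac12e(t',\tfrac43\kappa N')-O(1).$$
Start from $e(Kt,NK^{-1/7})$ and apply this $i=\log K-1$ times. Then use $e(2t,N')\ge\Ent_{z_0}(A;t,\kappa N't)-O(1)$, which follows from \eqref{eq:one}. By Hoeffding's inequality, all but a fraction $\exp(-i/50)\le K^{-1/50}$ of the resulting terms contain at least $2i/5$ factors $4/3$. Since $\kappa^{i+1}(4/3)^{2i/5}\ge K^{1/7}$, these terms have level at least $Nt$.
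\end{proof}

The next lemma joins two random words without losing entropy. We write $\iota(X\mid Y)=-\log\mathbb P(X\mid Y)$ for the information function, a random variable with mean $\Ent(X\mid Y)$.

\begin{lemma}\label{lem:join}
Fix $z$ as in Lemma~\ref{lem:net} and $c>0$, and put $c'=10^{-5}$. Let $L$ be large, $t\ge L^c$ and $t^{1.004}\le b\le\min(t^{1.01},L)$. There is a random word $v$ of length at most $bt^{-c'}$ such that, if $A,B$ have length $O(b)$, the words $A,B,v$ are independent, and $t\le S\le t^{1.95}$, then
$$\Ent_z\big(AvB;t,S+4t(b/t)^{0.65}\big)\ge\Ent_z(A;t,S)+\Ent_z(B;t,S)-O(bt^{-c'}).$$
\end{lemma}
\begin{proof}
All norms are $\|\cdot\|_{z,t}$. Put $Q=b/t$, $m=\lfloor Q^{0.39}\rfloor$, $J=\lfloor Q^{0.65}\rfloor$ and $\tau=\lambda/20$. For each $i\le n$ choose, independently and uniformly, an integer $q_i\in(J,2J]$ and a polynomial
$$p_i=1+c_1\zeta+\dots+c_m\zeta^m,\qquad c_j\in2^{-\tau/2}\{1,\dots,2^{\lfloor\tau/3\rfloor}\}.$$
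Note that $\|p_i-1\|\le1/2$. Let $v_i$ be the word given by Lemma~\ref{lem:symbol} for $q_i$, $p_i$ and $Y_i$. The word $v=v_1\cdots v_n$ has length at most $Q^{0.975}t^{1+o(1)}\le bt^{-c'}$.

Put $Z=AvB$, and let $M_i$ be the same product with $v_i$ omitted. Then $(B,M_i)$ is independent of $(q_i,p_i)$. Also $Z=M_iB^{-1}\hat v_iB$, where $\hat v_i$ is a conjugate of $v_i$ by $v_{i+1}\cdots v_n$ and has the same order and symbol as $v_i$.

Abbreviate $[w]_{z,t,l\tau}$ to $[w]_l$. Let $\cD$ consist of $\omega$, all the $q_i$ and $p_i$, and the digits of $Z$ at level $S+4tQ^{0.65}$. Fix $1\le l\le S/\tau+1$ and put $l_i=l+20q_i$. We estimate $\Ent([B]_{l+1}\mid[B]_l,\cD)$. Outcomes that are exceptional for $B$ or some $M_i$ contribute $O(1)$, and we discard them.

\emph{Comparing two outcomes.} Take two outcomes with the same $[B]_l$ and $\cD$, and mark the second by tildes. With $U=B\tilde B^{-1}$ we have the identity
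$$Z-\tilde Z=(M_i-\tilde M_i)B^{-1}\hat v_iB+\tilde M_iB^{-1}[\hat v_i-1,U-1]\tilde B .$$
Here $\|U-1\|\lesssim2^{-l\tau}$ and $\|Z-\tilde Z\|\lesssim2^{-(l_i+4)\tau}$. It follows that $\|M_i-\tilde M_i\|\lesssim2^{-l_i\tau}$, so $[M_i]_{l_i-1}=[\tilde M_i]_{l_i-1}$. It also follows that
\begin{equation}\label{eq:hash}
\big\|2^{q_i\lambda}(\tilde M_i-M_i)-p_iF_i\big\|\lesssim2^{-(l+4)\tau},\qquad\text{where }F_i=M_iB^{-1}[Y_i,U]\tilde B .
\end{equation}
The logarithm of $U$ has coefficients in $\fg$, and the $Y_i$ span $\fg$. Therefore $\max_i\|F_i\|\asymp\|B-\tilde B\|$.

Put $\Theta=m\tau/8$ and, with probabilities conditioned on $\omega$ only,
$$x_l=\iota([B]_{l+4}\mid[B]_l),\qquad y_{i,j}=\iota([M_i]_{j+4}\mid[M_i]_{j-1}).$$
We distinguish three cases. Revealing which one holds costs $O(1)$.

\emph{Case 1: $x_l>\Theta$.} Encode the digits $[M_i]_{l_i+4}$ given the known digits $[M_i]_{l_i-1}$, using $\sum_iy_{i,l_i}+O(1)$ bits. By \eqref{eq:hash} these determine $B$ up to an error $\lesssim2^{-(l+4)\tau}$, so they determine $[B]_{l+1}$.

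\emph{Case 2: $x_l\le\Theta$ and some $y_{i,l_i}>\Theta$.} Encode $[B]_{l+4}$ directly, using $x_l+O(1)$ bits.

\emph{Case 3: all these numbers are at most $\Theta$.} Call the outcome ambiguous if another outcome in Case 3 has the same $[B]_l$ and $\cD$, and $\|B-\tilde B\|>2^{-(l+2)\tau}$. On unambiguous outcomes $[B]_{l+1}$ is determined. An ambiguous outcome satisfies \eqref{eq:hash} with $\|F_i\|\gtrsim2^{-(l+2)\tau}$ for some $i$.

Fix $i$, and condition on $A$, $B$, $\omega$ and all the random choices except $p_i$. There are at most $2^{2\Theta}$ candidates for the pair $([\tilde B]_{l+4},[\tilde M_i]_{l_i+4})$, and the list of candidates does not depend on $p_i$. Replacing $\tilde B$ and $\tilde M_i$ by fixed words with these digits preserves \eqref{eq:hash}. For each candidate at most one $p_i$ is possible. Indeed, truncate $F_i$ at degree $O(S/t)$ and use the multiplicativity of Mahler measure. For two distinct choices $p,\tilde p$ this gives
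$$\|(p-\tilde p)F_i\|\gtrsim2^{-O(S/t+m)}\,2^{-\tau/2}\,2^{-(l+2)\tau},$$
which contradicts \eqref{eq:hash} because $S/t+m=o(\tau)$. So ambiguity has probability at most $n2^{2\Theta-m\lfloor\tau/3\rfloor}$, and contributes $O(1)$.

\emph{Summation.} The three cases give
$$\Ent([B]_{l+1}\mid[B]_l,\cD)\le O(1)+\sum_i\E\big(1_{x_l>\Theta}\,y_{i,l_i}+x_l\,1_{y_{i,l_i}>\Theta}\big).$$
By the chain rule, $\sum_lx_l\le4\iota(B)$ and $\sum_jy_{i,j}\le5\iota(M_i)$. Sum over $l$, and average over $q_i$, which is independent of $(B,M_i,\omega)$. The expectations then total $O(\sum_i\E\,\iota(B)\iota(M_i)/(\Theta J))$. As $B$ and $M_i$ take $2^{O(b)}$ values, this is $O(b^2/(\Theta J))=O(bQ^{-0.04})$. The terms $O(1)$ and the entropy of $[B]_1$ add $O(t)$.

Thus the digits of $B$ at some level at least $S+\tau$ have entropy $O(bt^{-c'})$ given $\cD$. Together with $\cD$ they determine $[A]_{z,t,S}$ in the sense of \eqref{eq:round}, since $A=ZB^{-1}v^{-1}$. The lemma follows by independence.
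\end{proof}

We now alternate the two lemmas.

\begin{proposition}\label{prop:block}
There is $c>0$ with the following property. Let $t=t(L)$ be the power of two nearest to $L^{200/201}$, and fix $j\ge1$. For almost every $z$ and all large $L$ there is a random word $a$, of length at most $L+L^{1-c}$, whose independent copies satisfy
$$\Ent_z(a_1\cdots a_j;t,t^{1.0045})\ge jhL-L^{1-c}.$$
Moreover $a=a'a''$ with independent factors, where $a'$ is the lazy random walk on the free group after $\lfloor\sqrt L\rfloor$ steps.
\end{proposition}
\begin{proof}
Let $R=15000$. Choose powers of two $t_i,b_i$ for $0\le i\le R$ with
$$t_R=t,\qquad b_R=L,\qquad t_{i+1}\asymp t_i^{1.0005},\qquad b_i\asymp t_i^{1.005}.$$
All of them exceed a fixed positive power of $L$. Put $\nu_i=\max(0.9-i/R,\,0.004)$. We claim that for each $i$ there is $c_i>0$ such that, for almost every $z$ and all large $L$, some random word $A$ of length at most $(1+L^{-c_i})b_i$ has
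\begin{equation}\label{eq:ind}
\Ent_z(A;t_i,t_i^{1+\nu_i})\ge(1-L^{-c_i})hb_i .
\end{equation}

We apply Lemma~\ref{lem:decay} as follows, always with $K$ at least a fixed positive power of $L$. Partition $[0,1]$ into intervals of the length required there. In each interval choose, if possible, a point and a random word that satisfy the length and entropy bounds at hand. The entropy of this word is everywhere at most $1$ plus $h$ times its length. So Markov's inequality turns the mean bound of the lemma into a pointwise bound, with relative loss $L^{-c}$, outside a set of measure $L^{-c}$, for some $c>0$. These measures are summable as $L$ runs through the powers of two.

For $i=0$, take $A$ uniform among the reduced words of length $b_0$, and let $t_*\ge\log^5L$ be the least possible power of two. By Lemma~\ref{lem:remez} with $I=[0,1]$, distinct values of $A$ are at least $2^{-O(b_0t_*)}$ apart in every norm $\|\cdot\|_{z,t_*}$. Hence $\Ent_z(A;t_*,Cb_0t_*)\ge hb_0-O(1)$. Apply Lemma~\ref{lem:decay} with $K=t_0/t_*$, noting that $Cb_0K^{-1/7}\le t_0^{0.9}$.

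Given \eqref{eq:ind} for $i$, apply Lemma~\ref{lem:join} to two independent copies of $A$, and repeat, $\log(b_{i+1}/b_i)$ times in all. The relative errors in length and entropy remain at most a negative power of $L$. The level rises by $O(t_i^{1.0037})$, so it stays below $2t_i^{1+\nu_i}$. Now apply Lemma~\ref{lem:decay} with $K=t_{i+1}/t_i$. Since $2t_i^{\nu_i}K^{-1/7}=O(t_i^{\nu_i-1/14000})\le t_{i+1}^{\nu_{i+1}}$, we obtain \eqref{eq:ind} for $i+1$.

Finally put $a=a'Av$, with $A$ from \eqref{eq:ind} for $i=R$, and $v$ from Lemma~\ref{lem:join} for $b=L$. Multiplication by an independent word loses only $O(1)$ entropy if we raise the level by $t$: condition on that word and use \eqref{eq:round}. So $j-1$ applications of Lemma~\ref{lem:join} give the required entropy at level $t^{1.004}+O(t^{1.0037})$.
\end{proof}

\section{Values of random polynomials}\label{sec:poly}

Put $\Delta=L^{1/40}$. A statement holds \emph{typically} if it fails with probability $\lesssim2^{-\Delta}$. We may combine $L^{O(1)}$ such statements. The function $\iota$ obeys the chain rule exactly. By Markov's inequality, typically
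$$\iota(X\mid Y,Z)\le\iota(X\mid Y)+\Delta,$$
and typically $\iota(X\mid Y)\le m+\Delta$ if $Y$ leaves at most $2^m$ possibilities for $X$.

Let $f$ be a random polynomial with finitely many possible values. It has degree at most $N\le L^{1/100}$ and coefficients in a Euclidean space of fixed dimension. Let $\theta$ be uniform in $[0,1]$ and independent of $f$. All information functions are conditioned on $\theta$. Write $f_{[i]}=f^{(i)}/i!$ and, for integers $s$ and $t\ge0$,
$$X(s)=\lfloor2^sf(\theta)\rfloor,\qquad\cC(t,s)=\big(\lfloor2^{s-it}f_{[i]}(\theta)\rfloor\big)_{0\le i\le N},\qquad E(t,s)=\iota(\cC(t,s)).$$
The function $E$ increases with $s$ and decreases with $t$. Changing $s$ or $t$ by $x$ typically changes it by $O(N^2x+\Delta)$. We omit integer parts in expressions such as $\eps L$.

Let $T$ be a random variable, possibly on an extension of the probability space, that determines $\theta$ and an affine line. At a given outcome we call $T$ an \emph{$(s,\tau,\eps)$-tube} if the distance from $f(\theta)$ to the line is $\lesssim2^{-s-\tau}$ and
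$$\iota(X(s+\tau)\mid X(s),T)\ge(1-\eps)\tau .$$
This definition and the next lemma apply to any random point in place of $f(\theta)$.

\begin{lemma}\label{lem:tubes}
Fix $m$, $\kappa>0$ and $0<\eps<1/2$, and let $\tau\ge\sqrt L$. Typically, if $T_1,\dots,T_m$ are $(s,\tau,\eps)$-tubes whose unit directions satisfy $|\xi_1\wedge\dots\wedge\xi_m|\ge\kappa$, then $\iota(X(s+\tau)\mid X(s))\ge m(1-2\eps)\tau$.
\end{lemma}
\begin{proof}
Suppose that the implication fails on an event of probability at least $2^{-\Delta}$. Put $q=\lfloor\sqrt\tau\rfloor$. Pass to a subevent of probability $2^{-O(q)}$ on which each $\xi_i$ is within $2^{-q}$ of a fixed vector $\xi_i^0$. Let $\Ent'$ denote entropy conditioned on this subevent. The pointwise bounds imply
\begin{align*}
\Ent'(X(s+\tau)\mid X(s),T_i)&\ge(1-\eps)\tau-O(q),\\
\Ent'(X(s+\tau)\mid X(s),\theta)&\le m(1-2\eps)\tau .
\end{align*}
Complete the $\xi_i^0$ to a basis of bounded distortion. Cut $[s,s+\tau]$ into $O(q)$ intervals $[\sigma,\sigma']$ of length at most $q$. In this basis, $X(\sigma)$ and $T_i$ determine every coordinate of $f(\theta)$ but the $i$th, up to an error $\lesssim2^{-\sigma'}$. The chain rule over the coordinates therefore gives
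$$\Ent'(X(\sigma')\mid X(\sigma),\theta)\ge\sum_i\Ent'(X(\sigma')\mid X(\sigma),T_i)-O(\log L).$$
Summing over the intervals gives a contradiction.
\end{proof}

Tubes arise as follows. Consider a set of nearly parallel graphs. If another graph crosses members of this set at many different places, then the set must contain many translates in the direction of the crossing.

\begin{lemma}\label{lem:slide}
Let $0<\eps<1/2$ and $0\le t_1<t_2=O(L)$. There is $\gamma>0$, independent of $N$ and $L$, with the following property. For $\sqrt L\le\tau\le\gamma L/N^3$ and any $s$, there is a random variable $T$ such that, typically, if
$$E(t_1,s)-E(t_2,s)\ge\eps L,$$
then $T$ is an $(s,\tau,\eps)$-tube. Its direction is then that of a vector $u'(\theta)\neq0$, where $u$ is a difference of two values of $f$ and, for some $t\in[t_1+\tau,t_2-\tau]$,
\begin{equation}\label{eq:dir}
2^t|u(\theta)|+2^{-t}|u''(\theta)|\le2^{2\tau/3}|u'(\theta)| .
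\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma=s-\tau$, $X=X(s+\tau)$, $\Lambda=\lfloor L^{1/10}\rfloor$ and $\Gamma=\eps\tau/(10N)$. For given $t$, let $I'\subset I$ be the dyadic intervals of lengths $2^{-t-\tau}$ and $2^{-t}$ containing $\theta$. Let $\cK$, $\cK^+$ and $\cK^*$ be
$$\cC(t,\sigma),\qquad\cC(t,\sigma+N\Lambda),\qquad\cC(t-2\tau,\sigma),$$
computed at the left endpoint of $I$ instead of at $\theta$. Each of these and its counterpart at $\theta$ determine one another up to $2^{O(N^2)}$ possibilities. Both $\cK^+$ and $\cK^*$ determine $\cK$. Call $(f,\theta)$ \emph{$t$-good} if
$$\iota(\cK^+\mid\cK,X)\ge\Delta^2/2\qquad\text{and}\qquad\iota(X\mid\cK)-\iota(X\mid\cK^*)\le\Gamma .$$

\emph{Step 1: a good $t$ typically exists.} The decreasing function $R(t)=\iota(\cC(t,\sigma+N\Lambda),X)$ differs from $E(t,s)$ by $O(N\tau)$. If $\gamma$ is small, it drops by at least $\eps L/2$ on $[t_1+2\tau,t_2-2\tau]$. Cut this range into steps $[t,t+\Lambda]$. The drop on each step is $O(N^2\Lambda)$, and the drops smaller than $\Delta^2$ total $o(L)$. So at least $c\eps L/(N^2\tau)$ steps, mutually $2\tau$ apart, have drop at least $\Delta^2$. Since $\cC(t+\Lambda,\sigma+N\Lambda)$ determines $\cC(t,\sigma)$,
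$$R(t)-R(t+\Lambda)\le\iota(\cK^+\mid\cK,X)+O(\Delta).$$
Thus the first condition holds at all these steps.

The function $\phi(t)=\iota(X\mid\cC(t,\sigma))$ lies between $0$ and $O(\tau)$, and $\phi(t')\le\phi(t)+\Delta$ for $t'\le t$. So at one of these steps
$$\phi(t)-\phi(t-2\tau)\le O\big(N^2\tau^2/(\eps L)\big)+\Delta\le\Gamma/2,$$
provided $\gamma$ is a small multiple of $\eps^2$. This gives the second condition.

\emph{Step 2: the tube.} Take the least good $t\in[t_1+2\tau,t_2-2\tau]$; if there is none, define $T$ arbitrarily. Choose $\theta'$ uniformly among the points of $I'$ for which $(f,\theta')$ is $t$-good. Draw $f_1$ from the law of $f$, conditioned to have the same $\cK$ as $f$ and the same $X$ at $\theta'$. Let $f_0$ be a fixed representative of the polynomials with the same $\cK^*$ as $f$, and put $u=f_0-f_1$. Define
$$T=(t,\theta,\cK^*,f_1),\qquad\text{with line }f_1(\theta)+\R u'(\theta).$$

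Fix $t$. Let $P_t$ be the law obtained by instead taking $\theta'$ uniform in all of $I'$. The event that $\theta$ is good while the good points fill less than a fraction $2^{-\Delta}$ of $I'$ has probability at most $2^{-\Delta}$. Outside it, on the event that $t$ is selected, our law is at most $2^\Delta P_t$ restricted to good $(f,\theta')$.

Define a second law $Q_t$ as follows. Given $I$, the pair $(\theta,\theta')$ is distributed as under $P_t$. Independently of it, $\cK^*$ has its usual law and $f_1$ has the law of $f$ given $\cK$. By Bayes' formula, the $P_t$-law of $(\theta,\theta',\cK^*,f_1)$ has density $\mathbb P(x\mid\cK^*)/\mathbb P(x\mid\cK)$ with respect to $Q_t$. Here $x=\lfloor2^{s+\tau}f_1(\theta')\rfloor$, and the probabilities refer to $X$ at $\theta'$. This density is at most $2^\Gamma$ when $(f,\theta')$ is good. Consequently:
\begin{equation}\label{eq:transfer}
\text{an event of $Q_t$-probability at most $2^{-\Gamma-2\Delta}$ typically does not occur.}
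\end{equation}

\emph{Step 3: the graphs cross.} Typically $\sup_I|(f-f_1)'|\ge2^{t-\sigma-N\Lambda}$. Otherwise, since $|(f-f_1)(\theta')|=O(2^{-\sigma-2\tau})$, we would have $\sup_I|f-f_1|=O(2^{-\sigma-N\Lambda})$. Then $f_1$ would leave only $2^{O(N^2)}$ possibilities for $\cK^+$. Under $P_t$, given $f_1$ and $\theta'$, each possibility compatible with goodness has probability at most $2^{-\Delta^2/2}$.

On $I$ we also have
$$|(f-f_0)'|\lesssim2^{t-\sigma-2\tau},\qquad|u^{(i)}|+|(f-f_1)^{(i)}|\lesssim2^{it-\sigma}\quad(i=0,1,2).$$
Under $Q_t$ the point $\theta$ is uniform in $I$ given $u$. So Remez's inequality and \eqref{eq:transfer} show that typically
\begin{equation}\label{eq:speed}
|u'(\theta)|\ge2^{t-\sigma-N\Lambda-N(\Gamma+3\Delta)}\ge2^{t-\sigma-\eps\tau/4}.
\end{equation}
This proves \eqref{eq:dir}.

\emph{Step 4: the spread.} Taylor's formula gives
\begin{equation}\label{eq:line}
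|f(\theta)-f_1(\theta)-(\theta-\theta')u'(\theta)|\lesssim2^{-s-\tau}.
\end{equation}
So $f(\theta)$ is close enough to the line. Also $|f(\theta)-f_1(\theta)|\lesssim2^{-s}$, whence $\iota(X(s)\mid T)=O(\Delta)$ typically.

Given $T$, at most $2^{(1-\eps/2)\tau}$ values of $X$ have $\iota(X\mid T)\le(1-\eps/2)\tau$. By \eqref{eq:speed} and \eqref{eq:line}, each of them confines $\theta'$ to a fraction $\lesssim2^{-\tau+\eps\tau/4}$ of $I'$. Together they confine it to a fraction $\lesssim2^{-\eps\tau/4}$, determined by $T$. Under $Q_t$ the point $\theta'$ is uniform in $I'$ given $T$. So \eqref{eq:transfer} shows that typically $\iota(X\mid T)>(1-\eps/2)\tau$, and $T$ is a tube.
\end{proof}

We will need tubes with $\tau$ proportional to $L$, which Lemma~\ref{lem:slide} gives only in bounded degree. The next lemma makes that reduction possible.

\begin{lemma}\label{lem:slow}
Suppose that $f$ takes $2^{O(L)}$ values. For each $0<\eps<1/2$ there is $\beta>0$ such that typically $E(\beta L,\eps L)\ge E(0,\eps L/4)-\eps L$.
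\end{lemma}
\begin{proof}
Let $m$ be a large constant, $\beta=\eps/(100m^2)$ and $\tau=\lceil\sqrt L\rceil$. Consider an outcome at which the inequality fails. The parameters below depend on the outcome but have only $L^{O(1)}$ possible values. So we may assume that the preceding typical statements hold for all of them, and we derive a contradiction.

Put $E_j=E(0,\eps L/4)-(j+1)\eps L/m$. Given $s_0\in2\tau\Z\cap[\eps L/4,\eps L/2]$, we define $s_j$ and $t_j$ recursively for $0\le j<m$. Let $\Phi_j(t)$ be the information of the collection
$$\lfloor2^{s_i}f_{[i]}(\theta)\rfloor\quad(i<j),\qquad\lfloor2^{s_j-(i-j)t}f_{[i]}(\theta)\rfloor\quad(i\ge j).$$
Let $t_j$ be the least integer $t\ge0$ with $\Phi_j(t)\le E_j$, and put $s_{j+1}=s_j-t_j$. For $t=\beta L$ the collection is determined by $\cC(\beta L,\eps L)$, so $t_j\le\beta L$. Put $t_{-1}=0$. We have $\Phi_0(0)\ge E_{-1}$, and $\Phi_j(t_{j-1})=\Phi_{j-1}(t_{j-1})\ge E_{j-1}-O(\Delta)$ for $j\ge1$, by minimality. Hence $t_{j-1}<t_j$ and
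$$\Phi_j(t_{j-1})-\Phi_j(t_j)\ge\eps L/m-O(\Delta).$$

Consider the polynomial $F=(2^{s_i}f_{[i]})_{i<m}$, whose values have $m$ blocks. For $t\in[t_{j-1},t_j]$, the sequence $s_i+it$ increases up to $i=j$ and then decreases. So for such $t$ the function $E(t,0)$ attached to $F$ equals $\Phi_j(t)+O(\Delta)$. Lemma~\ref{lem:slide} therefore gives a $(0,\tau,\eps/(2m))$-tube $T_j$ for $F$, with $t\in[t_{j-1}+\tau,t_j-\tau]$ in \eqref{eq:dir}.

The blocks of the corresponding $u$ satisfy $u_i'=(i+1)2^{t_i}u_{i+1}$. Hence $|u_i'|=O(2^{t-\tau}|u|)$ for $i<j$, and $|u_i'|=O(2^{-t-\tau}|u''|)$ for $i>j$. By \eqref{eq:dir}, the direction of $T_j$ lies within $o(1)$ of the $j$th block. Lemma~\ref{lem:tubes} now gives
\begin{equation}\label{eq:gain}
\iota\big((\lfloor2^{s_i+\tau}f_{[i]}(\theta)\rfloor)_{i<m}\bigm|(\lfloor2^{s_i}f_{[i]}(\theta)\rfloor)_{i<m}\big)\ge m\tau/2 .
\end{equation}

To add these inequalities over $s_0$, we thin out its values until every $s_i$ increases in steps of at least $\tau$. Suppose that $s_0,\dots,s_j$ already increase in steps of at least $(2-j/m)\tau$. Then $t_j$ is nondecreasing, because $\Phi_j$ increases with the levels. Keep the first value, and keep a later one if its $s_{j+1}$ exceeds that of the last kept value by at least $(2-(j+1)/m)\tau$. A run of $x$ discarded values raises $t_j$ by at least $x\tau/m$. So at most $m\beta L/\tau$ values are discarded at this stage.

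After all stages at least $\eps L/(10\tau)$ values remain. By \eqref{eq:gain} and the chain rule, $\iota(f)\ge m\eps L/20$. This contradicts $\iota(f)=O(L)$ when $m$ is large.
\end{proof}

\begin{proposition}\label{prop:line}
Suppose that $f$ takes $2^{O(L)}$ values and has bounded coefficients. Let $s^*=O(L)$ and $0<\eps<1/2$. There is $\gamma\in(0,\eps)$ such that, with $\tau=\lfloor\gamma L\rfloor$, there are random variables $T_s$, for $s\in\tau\Z\cap[\eps L,s^*-\tau]$, with the following property. Typically, if
$$E(0,\eps L/4)\ge\iota(X(s^*))+3\eps L,$$
then every $T_s$ is an $(s,\tau,\eps)$-tube.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:slow} gives $E(\beta L,s)\ge\iota(X(s^*))+2\eps L$. The bound on the coefficients gives $E(\beta L+s^*,s)\le\iota(X(s^*))+O(\Delta)$.

Condition on the dyadic interval of length $2^{-\beta L}$ containing $\theta$, and rescale it to $[0,1]$. This shifts $t$ by $\beta L$. The $i$th coefficient of the rescaled polynomial is $O(2^{N-i\beta L})$. We may thus truncate it at a bounded degree, with an error at most $2^{-s^*-L}$ in its Taylor coefficients at every point. The information functions in question change by $O(\Delta)$. Now apply Lemma~\ref{lem:slide} to the truncation, with $\eps/2$ in place of $\eps$.
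\end{proof}

\section{The number of separated words}\label{sec:count}

\begin{proposition}\label{prop:count}
For almost every $(g_1,\dots,g_k)$, the set $W_{\ell(r)}$ contains an $r$-separated subset of cardinality $r^{-n+o(1)}$ as $r\to0$.
\end{proposition}
\begin{proof}
The adjoint map is Lipschitz and preserves Haar measure. So it suffices to treat the adjoint group, and almost every $z$ on our curve. Fix $j\ge2$ and a small $\eps>0$, and put $s^*=\lfloor(j-1)hL/n\rfloor$. Let $t$ be as in Proposition~\ref{prop:block}.

\emph{Step 1: one line at each level.} Partition $[0,1]$ into intervals of length $\rho_t$. In each interval choose, if possible, a point $z_0$ and a random word $a$ satisfying the conclusion of Proposition~\ref{prop:block}. For almost every $z$ and all large $L$, this is possible in the interval containing $z$.

Parametrize the interval affinely by $\theta\in[0,1]$. Let $f$ be the Taylor polynomial of degree $N=\lfloor L^{1/100}\rfloor$ of $w=a_1\cdots a_j$. The error is $O(2^{-tN})$, which is negligible because $tN/L\to\infty$.

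Since $t^{1.0045}=o(L)$, \eqref{eq:round} shows that $\cC(0,\eps L/4)$, computed at $z_0$, has entropy at least $jhL-o(L)$. It takes at most $2^{jhL+o(L)}$ values. So its information is $jhL+o(L)$ with probability $1-o(1)$, on an event that does not involve $\theta$. Typically this information differs from $E(0,\eps L/4)$ by $O(\Delta)$. Typically also $\iota(X(s^*))\le(j-1)hL+O(\Delta)$, because $G$ has dimension $n$. Thus the hypothesis of Proposition~\ref{prop:line} holds.

By Markov's inequality and Borel--Cantelli, for almost every $z$ the conditional probability of the atypical outcomes tends to $0$. Fix such a $z$, with dense generators. With probability $1-o(1)$, the point $w(z)$ has an $(s,\tau,2\eps)$-tube at each of the boundedly many levels $s\in\tau\Z\cap[\eps L,s^*-\tau]$.

These tubes are asymptotically tangent to $G$. Indeed, typically the cube $X(s)$ contains two points of $G$ that lie at distance $\lesssim2^{-s-\tau}$ from the line and at least $2^{-s-\tau/2}$ from each other. Otherwise $X(s)$ and $T_s$ would leave only $\lesssim2^{\tau/2}$ possibilities for $X(s+\tau)$. So the direction of the tube is $\xi_sw(z)+o(1)$ for a random unit vector $\xi_s\in\fg$.

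\emph{Step 2: independent lines.} Let $a_1,\dots,a_R$ be independent copies of $a$, where $R$ is a large constant. For each increasing $j$-tuple $I$ of indices, sample the tubes and the vectors $\xi_s(I)$ from their conditional law given the corresponding product, independently of everything else. To an increasing sequence $i_1<i_2<\cdots$ and a level $s$ attach the vectors
$$V_q=\Ad\big(a_{i_1}(z)\cdots a_{i_{q-1}}(z)\big)\,\xi_s(i_q,\dots,i_{q+j-1}).$$
From any sequence of values of $L$, extract a subsequence along which the number of levels is constant and the joint law of all the $a_i(z)$ and $\xi_s(I)$ converges. We work with the limit law. There each $a_i(z)$ is Haar distributed, because the lazy walk $a'(z)$ equidistributes in $G$.

Almost surely, for every sufficiently long sequence and every level,
\begin{equation}\label{eq:far}
V_1,\ V_{1+(j+1)},\ \dots,\ V_{1+(n-1)(j+1)}\quad\text{are linearly independent.}
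\end{equation}
To see this, let $V_q$ be one of these vectors other than the first. The index $i_{q-1}$ belongs to none of the $n$ tuples involved. So the Haar element $a_{i_{q-1}}(z)$ is independent of the earlier vectors and of the other ingredients of $V_q$. Given these, $V_q$ is uniform on a nonzero adjoint orbit, and such an orbit meets each proper subspace in a null set.

Colour each set of $j+n-1$ indices by the list, over all levels, of the ranks $d_m$ of $V_1,\dots,V_m$ for $1\le m\le n$. If $R$ is large, Ramsey's theorem provides $(n+1)(j+1)+n$ indices all of whose subsets of that size have the same colour. Along this sequence, at a given level, $V_q,\dots,V_{q+m-1}$ have rank $d_m$ for every $q\le n(j+1)$. Suppose that $d_m=d_{m+1}$ for some $m<n$. Then the span of $V_q,\dots,V_{q+m-1}$ does not depend on $q$, contrary to \eqref{eq:far}. Since $d_1=1$, we conclude that $d_n=n$ at every level.

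All sets of $j+n-1$ indices have the same law. So for the indices $1,\dots,j+n-1$, the vectors $V_1,\dots,V_n$ are independent at every level with positive probability. Independence is an open condition. Hence there is $\kappa>0$ such that, for all large $L$ in the subsequence, with probability at least $\kappa$ we have $|V_1\wedge\dots\wedge V_n|>\kappa$ at every level.

\emph{Step 3: counting.} Let $x=a_1(z)\cdots a_{j+n-1}(z)$. For $q\le n$ write $x=x'w_qx''$, where $w_q=a_q(z)\cdots a_{q+j-1}(z)$. The pair $(x',x'')$ is independent of $w_q$ and its tubes, and it acts isometrically on matrices. Adjoining it to an $(s,\tau,2\eps)$-tube for $w_q$ typically gives an $(s,\tau,3\eps)$-tube for $x$, with direction $V_qx+o(1)$.

Apply Lemma~\ref{lem:tubes} and sum over the levels. With probability at least $\kappa/2$,
$$\iota(\lfloor2^{s^*}x\rfloor)\ge n(1-6\eps)(s^*-3\eps L).$$
Therefore $W_{(j+n)L}$ meets at least $2^{(1-O(\eps))ns^*}$ dyadic cubes of side $2^{-s^*}$. This holds for all large $L$, since it holds along a subsequence of any sequence.

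Finally, fix a large $J$. For small $r$ choose a power of two $L$ and $j\in[J,3J]$ with $(j+n)L\le\ell(r)<(j+n+1)L$. Then $(1-O(1/J))\log(1/r)\le s^*\le\log(1/r)$. Letting $\eps\to0$ and $J\to\infty$ through countable sets completes the proof.
\end{proof}

\section{Equidistribution and covering}

We return to the original group $G$. For an irreducible representation $\pi$, let $d_\pi$ be its dimension and $|\pi|^2$ its Laplace eigenvalue. The heat kernel $H_t$ acts on $\pi$ by $\exp(-t|\pi|^2)$. We use the standard estimates
$$\sum_{|\pi|\le R}d_\pi^2=O(R^n),\qquad d_\pi\ge c|\pi|,\qquad H_t(x)\le Ct^{-n/2}\exp\Big(-\frac{d(x,1)^2}{5t}\Big),$$
for $R\ge1$ and $t\le1$, and the fact that $\pi$ is $O(|\pi|)$-Lipschitz.

Write $\nu_\delta$ for the convolution of a measure $\nu$ with the normalized indicator of the $\delta$-ball. The following result is due to Benoist and de Saxc\'e \cite[Lemma 2.5]{BS}.

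\begin{theorem}\label{thm:flat}
Given $\alpha,\kappa>0$ there is $\eps>0$ such that the following holds for small $\delta$. Let $\nu$ be a symmetric probability measure on $G$ with $\|\nu_\delta\|_2^2\ge\delta^{-\alpha}$. Suppose that, for all $\rho\ge\delta$, the measure $\nu*\nu$ gives mass at most $\delta^{-\eps}\rho^\kappa$ to the $\rho$-neighbourhood of each proper closed connected subgroup. Then $\|\nu_\delta*\nu_\delta\|_2\le\delta^\eps\|\nu_\delta\|_2$.
\end{theorem}

Fix dense generators satisfying Proposition~\ref{prop:count}, and let $\sigma_r$ be the uniform measure on the separated set given there. The heat kernel bound gives
\begin{equation}\label{eq:L2}
\|\sigma_r*H_{r^2}\|_2^2=\iint H_{2r^2}(x^{-1}y)\,d\sigma_r(x)\,d\sigma_r(y)\le r^{-o(1)} .
\end{equation}
Let $\varpi_\rho$ be the image of Haar measure under a nearest point map onto the $\rho$-net $W_{D(\log(1/\rho))}$. Then $\|\pi(\varpi_\rho)\|=O(\rho|\pi|)$ for nontrivial $\pi$.

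\begin{lemma}\label{lem:linear}
We have $\limsup_{s\to\infty}D(s)/s\le C$, where $C$ depends only on $G$ and $k$.
\end{lemma}
\begin{proof}
By \eqref{eq:L2} and Parseval's identity, $d_\pi\|\pi(\sigma_r)\|^2\le r^{-o(1)}$ for $|\pi|\le1/r$. So $\|\pi(\sigma_r)\|\le r^{1/(9n+9)}$ when $r^{-1/(4n+4)}\le|\pi|\le1/r$. Put $m=9(n+1)^2$ and $\mu=\varpi_{\sqrt r}*\sigma_r^{*m}$. Then
$$\|\mu*H_{r^{1.8}}-1\|_\infty\le\sum_{\pi\ne1}d_\pi^2\,\|\pi(\mu)\|\exp(-r^{1.8}|\pi|^2)=O(r^{1/4}).$$
Here we used the factor $\varpi_{\sqrt r}$ below the stated range, the factor $\sigma_r^{*m}$ within it, and the exponential above it. By the heat kernel bound, the support of $\mu$ is an $r^{0.8}$-net. Thus $D(0.8s)\le D(0.5s)+mns/h$ for large $s$, and the lemma follows by iteration.
\end{proof}

\begin{lemma}\label{lem:gap}
For each $0<a<1$ there is $c=c(G,a)>0$ such that, for small $r$, we have $\|\pi(\varpi_{r^a})\|\le r^c$ whenever $0<|\pi|\le r^{-2}$.
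\end{lemma}
\begin{proof}
For $|\pi|\le r^{-a/2}$ this follows from the Lipschitz bound. For the rest, put $\delta=r^3$, and let $\nu$ be the convolution of $\varpi_{r^a}$ with its reflection. Every convolution power of $\nu$ can be coupled to Haar measure within distance $r^a$. There are finitely many conjugacy classes of maximal proper closed connected subgroups. So for $\delta\le\rho\le1$, every such power gives mass $O(\rho+r^a)=O(\rho^{a/3})$ to the $\rho$-neighbourhood of any proper closed connected subgroup.

Apply Theorem~\ref{thm:flat} with $\alpha=a/12$ to $\nu,\nu^{*2},\nu^{*4},\dots$, using $(\nu*\nu)_\delta=O(\nu_\delta*\nu_\delta)$. We obtain $\|(\nu^{*m})_\delta\|_2^2\le r^{-a/4}$ for some $m$ bounded in terms of $G$ and $a$. By Parseval's identity, $d_\pi\|\pi(\varpi_{r^a})\|^{4m}=O(r^{-a/4})$ for $|\pi|\le r^{-2}$. Since $d_\pi\ge cr^{-a/2}$ in the remaining range, the lemma follows.
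\end{proof}

\begin{theorem}\label{thm:equi}
Let $G$ be a compact connected simple Lie group of dimension $n$, and let $k\ge2$ and $\eta>0$. There is $c=c(G,k,\eta)>0$ such that the following holds for almost every $(g_1,\dots,g_k)\in G^k$ and all $r$ below a threshold depending on $\eta$ and the $g_i$. If
\begin{equation}\label{eq:length}
\ell\ge(1+\eta)\frac{n\log(1/r)}{\log(2k-1)},
\end{equation}
then some probability measure $\mu$ on $W_\ell$ satisfies $\|\mu*H_{r^2}-1\|_2\le r^c$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:linear} there is $a=a(G,k,\eta)>0$ such that $\mu=\varpi_{r^a}*\sigma_r$ is supported on $W_\ell$ for small $r$. In Parseval's identity for $\|\mu*H_{r^2}-1\|_2^2$, the terms with $|\pi|\le r^{-2}$ total at most $r^{2c-o(1)}$, by Lemma~\ref{lem:gap} and \eqref{eq:L2}. The other terms total less than any power of $r$. Now halve $c$.
\end{proof}

\begin{theorem}\label{thm:cover}
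Let $G$, $k$ and $\eta$ be as in Theorem~\ref{thm:equi}. There is $c=c(G,k,\eta)>0$ such that, for almost every $(g_1,\dots,g_k)$, all sufficiently small $r$ and all $\ell$ satisfying \eqref{eq:length}:
\begin{enumerate}
\item the points farther than $r$ from $W_\ell$ form a set of measure at most $r^c$;
\item $W_{2\ell}$ is a $2r$-net of $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:equi} with $\eta/2$ at the scale $r_1=r/\log(1/r)$. At points farther than $r$ from $W_\ell$, the heat kernel bound gives $\mu*H_{r_1^2}\le1/2$. These points therefore have measure at most $4r_1^{2c}\le r^c$.

In particular, the $r$-neighbourhood $U$ of $W_\ell$ has measure greater than $1/2$. So $U$ meets $xU^{-1}$ for every $x\in G$, which means that $G=UU$. The second assertion follows because $d$ is bi-invariant.
\end{proof}

\section{Lower bounds on the word length}\label{sec:lower}

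For any $g_1,\dots,g_k$, the set $W_\ell$ has at most $2(2k-1)^\ell$ elements. Its $r$-neighbourhood therefore has measure $O((2k-1)^\ell r^n)$, which is $O(r^{\eta n})$ when $\ell\le(1-\eta)\ell(r)$. Combine this with Theorem~\ref{thm:cover}. For almost every tuple and every fixed $0<p<1$, the least $\ell$ at which this neighbourhood has measure at least $p$ is
$$(1+o(1))\,\frac{n\log(1/r)}{\log(2k-1)}\qquad(r\to0).$$
The least $\ell$ at which $W_\ell$ is an $r$-net lies between $(1-o(1))\ell(r)$ and $(2+o(1))\ell(r)$. We do not determine its leading constant.

The number of generators cannot be reduced below $2$, since one element generates an abelian group. Some hypothesis on $G$ is also needed. If $G$ has a circle as a quotient, the image of $W_\ell$ in that circle has $O(\ell^k)$ elements. For fixed $k$, even almost covering then requires $\ell\ge cr^{-1/k}$.

\begin{thebibliography}{99}
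\bibitem{AF} N. Alon and O. N. Feldheim, \emph{A note on general sliding window processes}, Electron. Commun. Probab. 19 (2014).
\bibitem{BCT} J. Bennett, A. Carbery and T. Tao, \emph{On the multilinear restriction and Kakeya conjectures}, Acta Math. 196 (2006).
\bibitem{BS} Y. Benoist and N. de Saxc\'e, \emph{A spectral gap theorem in simple Lie groups}, Invent. Math. 205 (2016); arXiv:1405.1808.
\bibitem{BG1} J. Bourgain and A. Gamburd, \emph{On the spectral gap for finitely-generated subgroups of $SU(2)$}, Invent. Math. 171 (2008).
\bibitem{BG2} J. Bourgain and A. Gamburd, \emph{A spectral gap theorem in $SU(d)$}, J. Eur. Math. Soc. 14 (2012).
\bibitem{CW} J. L. Carter and M. N. Wegman, \emph{Universal classes of hash functions}, J. Comput. System Sci. 18 (1979).
\bibitem{DEP} R. Dalal, S. Evra and O. Parzanchevski, \emph{Optimal expansion in unitary groups I: Golden adelic groups and cutoff}, arXiv:2509.09047.
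\bibitem{D} D. Dolgopyat, \emph{On mixing properties of compact group extensions of hyperbolic systems}, Israel J. Math. 130 (2002).
\bibitem{E} A. Elkasapy, \emph{A new construction for the shortest non-trivial element in the lower central series}, preprint, 2016.
\bibitem{EP} S. Evra and O. Parzanchevski, \emph{Ramanujan complexes and Golden Gates in $PU(3)$}, arXiv:1810.04710.
\bibitem{GGW} S. Gan, S. Guo and H. Wang, \emph{A restricted projection problem for fractal sets in $\R^n$}, preprint, 2022.
\bibitem{HRC} A. Harrow, B. Recht and I. Chuang, \emph{Efficient discrete approximations of quantum gates}, J. Math. Phys. 43 (2002).
\bibitem{H} M. Hochman, \emph{On self-similar sets with overlaps and inverse theorems for entropy in $\R^d$}, preprint, 2015.
\bibitem{KOV} A. K\"aenm\"aki, T. Orponen and L. Venieri, \emph{A Marstrand-type restricted projection theorem in $\R^3$}, preprint, 2017.
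\bibitem{KR} V. Kaloshin and I. Rodnianski, \emph{Diophantine properties of elements of $SO(3)$}, Geom. Funct. Anal. 11 (2001).
\bibitem{K} G. Kuperberg, \emph{Breaking the cubic barrier in the Solovay--Kitaev algorithm}, arXiv:2306.13158.
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, \emph{Hecke operators and distributing points on $S^2$. II}, Comm. Pure Appl. Math. 40 (1987).
\bibitem{N} H. Narayanan, \emph{On the distribution of random words in a compact Lie group}, arXiv:1804.07146.
\bibitem{PS} O. Parzanchevski and P. Sarnak, \emph{Super-Golden-Gates for $PU(2)$}, arXiv:1704.02106.
\bibitem{PiS} O. Pikhurko and K. Sakamoto, \emph{A zero-one law for the spectral gap property of pairs in $SU(2)$}, arXiv:2603.17869.
\bibitem{S} P. Sarnak, \emph{Letter to Scott Aaronson and Andy Pollington on the Solovay--Kitaev theorem and golden gates}, 2015.
\bibitem{V} P. P. Varj\'u, \emph{Random walks in compact groups}, arXiv:1209.1745.
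\bibitem{Y} G. Yehuda, \emph{Improved almost laws for $SO(3)$}, arXiv:2607.15811.
\end{thebibliography}

\end{document}
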